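# Over-Estimation of Rare-Event Probabilities by Empirical Input Models: A Dichotomy at Probability 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability $p$ that a sum of $n$ i.i.d. inputs exceeds a threshold is often estimated by substituting the empirical distribution of $N\ge n$ observations. Huang, Lam and Liu trace the failures of this estimate $\hat p$ to the unobserved input tail, whose omission can only lower it. We determine how far this one-sided picture extends. Over all input distributions, thresholds and sizes $N\ge n$ with $p\ge e^{-L}$, the largest $\tau$-quantile of $\log(\hat p/p)$ has exact order $\sqrt L$ for fixed $0<\tau\le1/e$. For fixed $1/e<\tau<1$ it is asymptotic to $\log(1/\log(1/\tau))\,L/\log L$. The order $\sqrt L$ is attained, along subsequences, by a single subexponential input with finite variance. Along another subsequence for the same input, $\hat p/p\to\infty$ in probability, although truncation at the sample maximum is harmless and the estimate from a vanishing fraction of the data is consistent.

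## 1. Introduction.

A rare-event probability computed from a stochastic model inherits the errors made in fitting the model's inputs. Huang, Lam and Liu [8] study this effect for $p=P(X_1+\cdots+X_n>\gamma)$, where the common distribution of the summands is replaced by an empirical distribution. They model the lack of data as a truncation of the input tail, prove results on truncation for light and power-law tails, and convert these heuristically into minimum data sizes. Truncation can only decrease $p$. Accordingly, the failure that their experiments exhibit is under-estimation, for power-law tails as well as for other subexponential tails.

This leads to two questions:

1. *For an arbitrary input distribution, by how much, and how often, can the empirical input model over-estimate $p$?*
2. *For a subexponential input, is the estimate reliable once truncation is harmless and a smaller data set already gives a reliable estimate?*

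We answer Question 1 with matching upper and lower bounds. Write $L=\log(1/p)$, and suppose that $p$ is small and that there are at least $n$ observations. With probability at least $1/e$, the estimate is at most $pe^{C\sqrt L}$, where $C$ is an absolute constant. Neither part of this statement can be improved. The order $\sqrt L$ is needed even if $1/e$ is replaced by an arbitrarily small positive number. At any fixed level above $1/e$ the order jumps to $L/\log L$, and we find the leading constant.

The answer to Question 2 is negative. We construct one subexponential distribution for which, along a sequence of $n$, enlarging the data set turns a consistent estimate into one that is too large by a diverging factor. This distribution lies outside the assumptions of the theorems in [8] and does not contradict them. It shows that their explanation of the error, and the notion of a minimum data size, do not extend to all subexponential inputs.

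We now place these results among related work. Relative errors of bootstrap tail probabilities were studied by Hall [7], Robinson and Skovgaard [13] and Wood [14], for a fixed distribution under tail or regularity conditions. We know of no earlier determination of the worst case over all distributions. The case $n=1$ is related to Feige's inequality [4], which bounds from below the chance that a sum of nonnegative variables stays below its mean plus one. Its sharp form was recently proved by Fu et al. [5], and the constant $1/e$ also by Nie and Wei [11]. We use this inequality as an input, and it is the source of our constant $1/e$. Our lower bound shows that its direct analogue fails for $\hat p$, which is a polynomial of degree $n$ in the empirical distribution.

Two further ideas come from earlier work. Comparing a tail probability with the Chernoff bound after a single truncation goes back to Hahn and Klass [6]. Our constructions use the fact that bounded jumps reach a threshold in a definite integer number of steps, which is familiar from truncated heavy tails [9].

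Section 2 states the distribution-free results and the extremal examples. Section 3 treats a single input distribution. The remaining proofs are in the appendix. Throughout, $\bar F$ denotes a tail function, and $C$ denotes a constant whose value may change from line to line.

## 2. Setting and Theory.

For a distribution $G$ on $\mathbb R$, let $p(G)=P_G(S_n>\gamma)$, where $S_n$ is a sum of $n$ independent draws from $G$. An *instance* consists of a distribution $F$, a threshold $\gamma$ and integers $N\ge n\ge1$. We write $p=p(F)$ and $\hat p=p(\hat F_N)$, where $\hat F_N$ is the empirical distribution of $N$ independent observations from $F$. For $0<\tau<1$ define

$$Q_\tau(L)=\inf\big\{s:\ P(\hat p\le e^sp)\ge\tau\text{ for every instance with }p\ge e^{-L}\big\}.$$

If the $n$ summands were drawn from the data without replacement, the estimate would be unbiased. Markov's inequality would then give the bound $\log(1/(1-\tau))$, independently of $L$. Any growth of $Q_\tau(L)$ is therefore caused by repeated draws of the same observation.

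We use the following result ([5], Theorem 1.1). If $\Sigma$ is a sum of $m$ independent nonnegative variables, each with mean at most $1$, then

$$P(\Sigma<E\Sigma+\delta)\ge\Big(1-\frac1{m+\delta}\Big)^m\ge\frac1e\qquad\text{for every }\delta\ge1.\tag{1}$$

### 2.1. Light and Power-Law Tails.

For the two classes analyzed in [8], over-estimation by a diverging factor is never certain.

**Proposition 1 (Bounded over-estimation for light and power-law tails).** *Fix $F$ with mean $\mu$, and let $\gamma=nb$ with $b>\mu$. Suppose that one of the following holds.*

*(1) $\bar F$ is regularly varying with index $-\alpha<-2$, and $E|X|^{2+\delta}<\infty$ for some $\delta>0$.*

*(2) $\psi(\theta)=\log Ee^{\theta X}$ is finite near $0$ and near a solution $\theta^*$ of $\psi'(\theta)=b$. Moreover, $F$ is non-lattice, or is lattice with $0<P(X=b)<1$.*

*Then there is $C=C(F,b)$ such that $\liminf_{n\to\infty}\inf_{N\ge n}P(\hat p\le Cp)\ge1/e$.*

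### 2.2. Arbitrary Tails: Levels up to 1/e.

Proposition 1 fails for general inputs. Suppose that the rare event has many comparably likely causes, each needing $k$ jumps from a different upper portion of the tail. The data almost certainly over-represent one of these portions, and the resulting error is raised to the power $k$. The difficulty is to keep the causes separate, since a combination of two causes is usually more likely than either. In the next example, one additional summand decides which cause is in force.

**Example 1.** Fix $J\ge2$ and let $k\ge2$. Take $n=k+1$, $\gamma=k$, $N=J^{2k}$ and $d_j=\frac12(k+1)^{j-J-1}$. For $j=1,\dots,J$, let $F$ have

- a *jump* at $1-d_j$, of mass $1/N$;
- a *filler* at $(k+\frac12)d_j$, of mass $j^{-k}/4$.

The remaining mass is at $0$.

Fillers are at most $1/2$, so exceeding $\gamma$ requires at least $k$ jumps, and $k+1$ jumps suffice. Since $d_{j+1}=(k+1)d_j$, filler $j$ together with $k$ jumps exceeds $\gamma$ exactly when all the jumps have index at most $j$. Hence every $G$ supported on these atoms satisfies

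$$p(G)=(k+1)\sum_{j=1}^Jg_j\beta_j^k+\beta_J^{k+1},$$

where $g_j$ is the mass of filler $j$ and $\beta_j$ is the mass of the jumps of index at most $j$. In particular, $N^{-k}\le p\le\frac12(k+1)JN^{-k}$.

Let $\Pi_j$ count the observed jumps of index at most $j$. As $k\to\infty$, the vector $(\Pi_j)_{j\le J}$ converges in law to $(\Pi(j))_{j\le J}$, where $\Pi$ is a unit-rate Poisson process. A nondegenerate mean-zero random walk is almost surely unbounded above, so

$$\epsilon_J:=P\big(\Pi(j)\le j\text{ for all }j\le J\big)\to0\qquad\text{as }J\to\infty.\tag{2}$$

Each filler has expected count at least $J^k/4$. With probability tending to one, all the empirical filler masses are therefore at least half their true values. If in addition $\Pi_j\ge j+1$ for some $j$, then

$$\hat p/p\ge(1+1/J)^k/(4J).\tag{3}$$

Thus (3) holds with probability at least $1-\epsilon_J-o(1)$, while $\log(1/p)\le2k^2\log J$.

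Choosing $\epsilon_J<\tau$ and $k=\lfloor\sqrt{L/(2\log J)}\rfloor$ gives the lower bound in the following theorem.

**Theorem 1 (Worst-case over-estimation at levels up to $1/e$).** *There is an absolute constant $C$ such that, for every $L\ge1$ and every instance with $p\ge e^{-L}$,*

$$P\big(\hat p\le e^{C\sqrt L}p\big)\ge1/e.$$

*Conversely, for every $\tau\in(0,1)$ there is $c_\tau>0$ such that $Q_\tau(L)\ge c_\tau\sqrt L$ for all large $L$. Hence $Q_\tau(L)=\Theta(\sqrt L)$ for each fixed $\tau\in(0,1/e]$.*

The upper bound balances two effects. If $N/n$ is moderate, the Chernoff bound is accurate up to the cost of about one jump. It depends on the data through a single sample mean, so (1) applies. If $N/n$ is large, only very rare values are poorly estimated, and the event uses $O(\sqrt L)$ of them. With Feige's original inequality [4] in place of (1), the same proof gives the order $\sqrt L$ for $\tau<1/13$.

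### 2.3. Arbitrary Tails: Levels above 1/e.

Above $1/e$, a single over-represented observation does more damage.

**Example 2.** Let $\tau>1/e$ and $\log(1/\tau)<t<1$. Take $k=\lfloor L/\log L\rfloor$, $\gamma=k-\frac12$, $N=n$ and $F=\mathrm{Bernoulli}(t/n)$. For $L$ large, and then $n$ large,

$$e^{-L}\le\frac{t^k}{3\,k!}\le p\le\frac{t^k}{k!}.$$

The data contain a $1$ with probability at least $1-e^{-t}>1-\tau$. In that case $\hat p\ge1/(3\,k!)$. Therefore $Q_\tau(L)\ge k\log(1/t)-\log3$.

To leading order, no instance is worse.

**Theorem 2 (Worst-case over-estimation at levels above $1/e$).** *For each fixed $\tau\in(1/e,1)$, as $L\to\infty$,*

$$Q_\tau(L)=\Big(\log\frac1{\log(1/\tau)}+o(1)\Big)\frac L{\log L}.$$

For the median, the constant is about $0.367$. Theorem 2 also shows that the one-sided picture of [8] is always valid on the logarithmic scale. Along any sequence of instances with $0<p\to0$, we have $P(\hat p\le p^{1-\epsilon})\to1$ for every $\epsilon>0$.

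## 3. From Worst-Case Instances to a Single Input Distribution.

The distributions in Examples 1 and 2 are discrete and change with $n$. We now return to the setting of [8], with one density and a threshold proportional to $n$. Let $\tilde F_u$ be $F$ conditioned on $(-\infty,u]$, and let $X_{(N)}$ be the sample maximum. Recall that $F$ on $[0,\infty)$ is *subexponential* if $\overline{F*F}(x)\sim2\bar F(x)$.

**Theorem 3 (Systematic over-estimation for a subexponential input).** *Fix $\alpha>2$ and put $a=\lceil2\alpha\rceil$. There is a subexponential distribution $F$ on $[0,\infty)$, with a density, mean $\mu$ and $EX^\alpha<\infty$, such that the following hold for $\gamma=n(\mu+1)$, $N=n^{a+1}$ and $L_n=\log(1/p)$.*

*(1) For every $\epsilon>0$ there is $c>0$ such that, for infinitely many $n$,*

$$P\big(\hat p\ge e^{c\sqrt{L_n}}p\big)\ge1-\epsilon.$$

*(2) There is a sequence $n\to\infty$ along which*

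$$P\big(\hat p\ge e^{\sqrt{L_n}/\log L_n}\,p\big)\to1,$$

*while both $p(\tilde F_{X_{(N)}})/p\to1$ and $p(\hat F_{\lfloor N/\log n\rfloor})/p\to1$ in probability.*

The distribution is a perturbation of the Weibull distribution with shape $1/2$ used in the experiments of [8]. We insert copies of Example 1 at widely separated scales. Each copy comes with an exponential padding that is heavy enough to preserve subexponentiality and light enough to leave $p$ asymptotically unchanged.

Part (1) shows that the order $\sqrt L$ cannot be improved by assuming a fixed subexponential input with any given finite number of moments. In part (2) the data suffice to estimate $p$ and the missing tail is irrelevant, yet the estimate from the full data set fails. These are worst-case asymptotic statements, and we make no claim that the effect is large for standard parametric families.

## Appendix A. Proofs.

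**Proof of Proposition 1.** (1) Let $W_j$ count how often observation $j$ is drawn in $n$ draws with replacement, and put $x=n(b-\mu)$. Then $E\hat p=P(\sum_jW_j(X_j-\mu)>x)$. Fix an integer $r>\alpha$. Given the $W_j$, the Fuk–Nagaev inequality [10] bounds this probability by

$$\sum_jP\big(W_j(X-\mu)>x/r\mid W_j\big)+\Big(er\operatorname{Var}(X)\sum_jW_j^2/x^2\Big)^r.$$

By Potter's bounds, the first term is at most $C\bar F(x)\sum_jW_j^{\alpha+1}$. The multiplicity of the observation chosen in a given draw has law $1+\mathrm{Bin}(n-1,1/N)$, whose moments are bounded for $N\ge n$. Hence $E\sum_jW_j^{\alpha+1}\le Cn$ and $E(\sum_jW_j^2)^r\le Cn^r$. Since $p\sim n\bar F(x)$ [10], we obtain $E\hat p\le Cp$, and Markov's inequality applies.

(2) Let $M=Ee^{\theta^*X}$, with empirical version $\hat M$. By (1), $\hat M^n\le eM^n$ with probability at least $1/e$. The empirical distribution tilted by $\theta^*$ converges weakly, almost surely, to a nondegenerate law. By the Kolmogorov–Rogozin inequality [12], with probability tending to one its $n$-fold convolution gives mass at most $C/\sqrt n$ to every unit interval. A change of measure then gives $\hat p\le Cn^{-1/2}\hat M^ne^{-\theta^*\gamma}$. The claim follows from $p=\Theta(n^{-1/2}M^ne^{-\theta^*\gamma})$ [1]. $\square$

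We turn to the upper bounds in Theorems 1 and 2. Lemma 1 controls the loss in the Chernoff bound, and Lemma 2 handles large data sets. Put $\varphi(z)=z\log z-z+1$. We use the elementary bounds

$$(z-1)^2\le2\max(1,z)\varphi(z),\qquad z\log^2z\le C(1+\log^+z)\varphi(z),\qquad\varphi(z)\ge z\ \ (z\ge e^2).\tag{4}$$

**Lemma 1 (Accuracy of the Chernoff bound).** *Let $L$ exceed an absolute constant, and let $e^{-6\sqrt L}\le q\le1$. Suppose that $Y\le u$ and $nP(Y=u)\ge q$. Let $\pi(y)$ be the probability that a sum of $n$ independent copies of $Y$ exceeds $y$. For every $y<nu$ there is $\theta>0$ such that $M=Ee^{\theta Y}$ and $Z=e^{\theta Y}/M$ satisfy*

$$M^ne^{-\theta y}\le e^{C\sqrt L}\big(\pi(y)+e^{-L}\big),\qquad nE\varphi(Z)\le L,\qquad n\operatorname{Var}Z\le2L^2/q,$$

*where $C$ is absolute.*

**Proof of Lemma 1.** Write $\psi=\log M$, $B=7\sqrt L$ and $D=100B$. We have $E\varphi(Z)=\theta\psi'-\psi\le\theta u-\psi$, and $\psi'(\theta)\to u$ as $\theta\to\infty$. The continuous function

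$$\theta\mapsto\max\big\{\theta(n\psi'(\theta)-y)/D,\ nE\varphi(Z)/L\big\}$$

therefore tends to $0$ as $\theta\downarrow0$ and to $\infty$ as $\theta\to\infty$. Choose $\theta$ at which it equals $1$. Then $nE\varphi(Z)\le L$. The atom at $u$ and (4) give $Z\le L/q\le e^B$, and the variance bound follows from (4).

If $nE\varphi(Z)=L$, then $M^ne^{-\theta y}=e^{\theta(n\psi'-y)-L}\le e^{D-L}$, as required.

Otherwise $\theta(n\psi'-y)=D$. Let $P^*$ be the tilted law, with density $Z$. Put $\zeta=\log Z$ and $W=\sum_{i\le n}(\zeta_i-E^*\zeta)$. Then $\theta(\sum_iY_i-y)=W+D$, so

$$\pi(y)\ge M^ne^{-\theta y}e^{-2D}P^*(|W|<D).$$

It suffices to show that the last probability is at least $1/L$.

By (4), $s^2:=\operatorname{Var}^*W\le nE[Z\log^2Z]\le CBL$. Also $0\le E^*\zeta\le B$, and $nP(Z<e^{-B})\le2L$ because $\varphi\ge1/2$ on that event. Splitting at $\zeta=-B$ gives

$$nE^*|\zeta-E^*\zeta|^3\le2Bs^2+16LB^3e^{-B}\le2Bs^2+1.$$

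If $s\le D/2$, Chebyshev's inequality gives $P^*(|W|<D)\ge3/4$. If $s>D/2$, the Berry–Esseen theorem, with constant $1$, gives

$$P^*(|W|<D)\ge\frac D{10s}-\frac{6B}s=\frac{4B}s\ge\frac1L.\qquad\square$$

From now on write $X=\xi(V)$, where $V$ is uniform on $(0,1)$ and $\xi$ is nonincreasing. Let $\hat\lambda$ be the empirical distribution of the $N$ underlying uniforms. *Capping at rate $q$* means replacing $X$ by $Y=\min(X,u)$ with $u=\xi(q/n)$. Then $nP(Y=u)\ge q$, and $Y=X$ when $V>q/n$.

For $\rho>1$, Daniels' theorem [2] states that $\hat\lambda((0,v])\le\rho v$ for all $v$ with probability $1-1/\rho$. On this event, integrating one coordinate at a time gives

$$\int f\,d\hat\lambda^{\otimes k}\le\rho^k\int f\,dv_1\cdots dv_k\tag{5}$$

for every $k$ and every $f\ge0$ that is nonincreasing in each coordinate.

Finally, let $K$ count the summands with $V\le r/n$. Since $P(K=j)\le r^j/j!$, for $z\ge1$ and integers $k\ge2zr$ we have

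$$E[z^K;S_n>\gamma]\le z^kp+(zr)^k/k!.\tag{6}$$

**Lemma 2 (Large data sets or short sums).** *For each $\eta\in(0,1)$ there is $C$ such that the following holds for all large $L$. If $p\ge e^{-L}$, and either $n\le5\sqrt L$ or $N\ge ne^{2\sqrt L}$, then $P(\hat p\le e^{C\sqrt L}p)\ge1-\eta$.*

**Proof of Lemma 2.** Take $\rho=2/\eta$. If $n\le5\sqrt L$, then (5) gives $\hat p\le\rho^np$, which suffices.

Otherwise cap at rate $q=e^{-\sqrt L}$ and put $k_0=\lceil2\sqrt L\rceil$. Let $\pi_m$ and $\hat\pi_m$ be the tail functions of a sum of $m$ capped draws, from the true and the empirical distribution respectively. We claim that, with probability at least $1-\eta/2$,

$$\hat\pi_m(y)\le e^{C\sqrt L}\big(\pi_m(y)+e^{-L}\big)\qquad\text{for all }y\text{ and all }n-k_0\le m\le n.\tag{7}$$

Fix $m$, so that $m\ge n/2$, and let $y_i=\inf\{y:\pi_m(y)\le e^{-i}\}$ for $1\le i\le\lceil L\rceil$. If $y_i\ge mu$, then $\hat\pi_m(y_i)=0$. Otherwise apply Lemma 1 with $m$, $q/2$ and $y_i$. The empirical version $\hat M$ of $M$ satisfies

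$$P\big(m(\hat M/M-1)>1\big)\le\frac mN\cdot\frac{4L^2}q\le4L^2e^{-\sqrt L}.$$

Outside this event, $\hat\pi_m(y_i)\le\hat M^me^{-\theta y_i}\le e^{C\sqrt L}(e^{-i}+e^{-L})$. Take a union bound over the $O(L^{3/2})$ pairs $(m,i)$. Since $\hat\pi_m$ is nonincreasing and $\pi_m(y)>e^{-i}$ for $y<y_i$, this proves (7).

Now suppose that (5) and (7) hold, and let $R=(0,q/n]$. Under $\hat\lambda$, more than $k_0$ of the $n$ draws fall in $R$ with probability at most $(\rho q)^{k_0}\le e^{-L}$. Decomposing by the number of such draws, and using $\pi_m(y)\le P(S_m>y)$, we obtain

$$\hat p\le e^{-L}+e^{C\sqrt L}\sum_{k\le k_0}\binom nk\int_{R^k}\Big[P\Big(S_{n-k}>\gamma-\sum_{i\le k}\xi(v_i)\Big)+e^{-L}\Big]d\hat\lambda^{\otimes k}.$$

The integrand, extended by zero outside $R^k$, is nonincreasing in each coordinate. With $K$ counting the summands in $R$, inequality (5) bounds the sum by

$$\sum_k\rho^kE\Big[\binom Kk;S_n>\gamma\Big]+e^{\rho q-L}=E\big[(1+\rho)^K;S_n>\gamma\big]+e^{\rho q-L}.$$

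By (6), this is at most $(1+\rho)^{k_0}p+3e^{-L}\le e^{C\sqrt L}p$. $\square$

**Proof of Theorem 1.** The lower bound was obtained in Example 1. For the upper bound we may assume that $L$ is large, by enlarging $C$. By Lemma 2 we may also assume that $N<ne^{2\sqrt L}$.

Cap at rate $q=e^{-6\sqrt L}$. With probability at least $1-e^{-4\sqrt L}$, capping changes no observation. If $\gamma\ge nu$, then $\hat p=0$ on this event and we are done. Otherwise take $\theta$ from Lemma 1 with $y=\gamma$, and put $T=n\hat M/M$.

The variable $T$ is a sum of $N$ independent nonnegative variables of mean $n/N\le1$. It has mean $n$ and standard deviation at most $\sigma:=2L/\sqrt q$. Put $H=2+2\sigma$, and add to $T$ an independent variable that equals $H$ with probability $1/H$ and $0$ otherwise. By (1) with $\delta=1$ and Chebyshev's inequality,

$$\frac1e\le\Big(1-\frac1H\Big)P(T<n+2)+\frac1HP(T<n-2\sigma)\le\Big(1-\frac1H\Big)P(T<n+2)+\frac1{4H}.$$

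Consequently,

$$P(T<n+2)\ge\frac1e+\frac1{10H}\ge\frac1e+\frac{e^{-3\sqrt L}}{60L}\ge\frac1e+e^{-4\sqrt L}.$$

So, with probability at least $1/e$, no observation is changed and $T<n+2$. On this event,

$$\hat p\le\hat M^ne^{-\theta\gamma}\le e^2M^ne^{-\theta\gamma}\le e^{C\sqrt L}p.\qquad\square$$

**Proof of Theorem 2.** The lower bound follows from Example 2 by letting $t\downarrow\log(1/\tau)$.

For the upper bound, fix $0<t<\log(1/\tau)$ and $\eta>0$. By Lemma 2 we may assume that $5\sqrt L<n\le N<ne^{2\sqrt L}$. Cap at rate $q=e^{-6\sqrt L}$. As before, no observation is changed with probability $1-o(1)$, and we may assume that $\gamma<nu$. All error terms below are uniform over instances.

We choose the tilt for a distribution with an inflated tail. Let $r=(\log L)^4$ and $R=(0,r/n]$. Give $V$ the density equal to $1/(t\kappa)$ on $R$ and to $1/\kappa$ elsewhere, where $\kappa=1+(1/t-1)r/n\le\min(2,1/t)$. Apply Lemma 1 to $Y$ under this density, with $y=\gamma$.

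For the resulting $\theta$, put $M_1=E[e^{\theta Y};V\in R]$ and $M_2=E[e^{\theta Y};V\notin R]$, computed under the original law. The quantity $M$ of the lemma then satisfies $\kappa M=M_1/t+M_2$. Let $K$ count the summands in $R$. Multiplying the first bound of the lemma by $\kappa^n\le e^{r/t}$ gives

$$(\kappa M)^ne^{-\theta\gamma}\le e^{C\sqrt L}\big(E[t^{-K};S_n>\gamma]+e^{r/t-L}\big)\le e^{C\sqrt L}t^{-k}p.\tag{8}$$

The last step uses (6) with $k=\lceil(1+\eta)L/\log L\rceil$, for which $(r/t)^k/k!\le e^{-L}$.

By (1) with $\delta=N(1/t-1)$,

$$P(\hat M_1<M_1/t)\ge(1-t/N)^N=e^{-t}-o(1).$$

Next, $Z$ is nonincreasing in $V$, and $R$ has probability at least $r/n$ under the modified density. The bound on $E\varphi(Z)$ and (4) therefore imply that $Z\le L/r$ outside $R$. Using (4) again, under the original law,

$$E\big(Z\mathbf 1_{\{V\notin R\}}-1\big)^2\le\frac rn+\frac{4L^2}{rn}\le\frac{5L^2}{rn}.$$

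Since $N\ge n$, Chebyshev's inequality gives $n(\hat M_2-M_2)/M\le L/(\log L)^{3/2}$ with probability at least $1-5/\log L$.

All these events hold together with probability at least $e^{-t}-o(1)>\tau$. On their intersection, $\hat M^n\le(\kappa M)^n\exp(L/(\log L)^{3/2})$, so (8) gives

$$\log(\hat p/p)\le(1+\eta+o(1))\log(1/t)\,L/\log L.$$

Let $\eta\downarrow0$ and $t\uparrow\log(1/\tau)$. $\square$

It remains to prove Theorem 3. We first construct $F$, then compute $p(G)$ for distributions resembling $F$ (Lemma 3) and verify subexponentiality (Lemma 4).

**Construction of $F$.** A *design* at scale $n$ consists of integers $k\ge2$ and $0=t_0<t_1<\cdots<t_J$, and positive weights $w_1,\dots,w_J$ summing to $1$, such that

$$(2t_J)^k(k+1)^J/\min_jw_j\le n^{0.01}.\tag{9}$$

In particular, $k,J\le\log n$. Put

$$h=\frac n{k+1/2},\qquad e^{\theta h}=kn^a,\qquad d_j=n^{0.95}(k+1)^j.$$

Then $\theta n=\Theta(k\log n)$ and $(k+1)d_J\le n^{0.97}$ for large $n$. The associated *block* $\nu$ is the sum of the following measures:

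- *Jump $j$* has mass $(t_j-t_{j-1})/N$ and base point $h-d_j$.
- *Filler $j$* has mass $w_jt_j^{-k}n^{-5/4}e^{-\theta h/2}$ and base point $h/2+(k+\frac12)d_j$.
- The *padding* has density $n^{-3/2}\theta e^{-\theta y}$ on $y\ge h/2$.

Each jump and filler is distributed as its base point plus an exponential variable of mean $n^{0.8}$. For large $n$, the block is supported on $[h/2,\infty)$ and has mass at most $n^{-1-a/2}$. It also satisfies $\int y^\alpha d\nu\le C/n$.

We use two kinds of design, both satisfying (9) for large $n$.

- *Type $\mathrm I_J$*, for fixed $J\ge2$: $t_j=j$, $w_j=1/J$ and $k=\lfloor\log n/(200\log 2J)\rfloor$.
- *Type II*: $J=\lfloor(\log\log n)^{1/4}\rfloor$ and $k=\lfloor\log n/(1000\log\log n)\rfloor$. For $j<J$, take $t_j=j$ and $w_j=1/(kJ)$. Take $t_J=\lceil\log n\rceil^4$, and give $w_J$ the remaining weight.

List the types so that each occurs infinitely often, and let $\nu_i$ be the block of the $i$th listed type at scale $n_i$. Let $\bar F_0(x)=e^{-\sqrt x}$, and set

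$$F=\kappa F_0+\sum_{i\ge1}\nu_i,\qquad H_i=\kappa F_0+\sum_{j<i}\nu_j,$$

where $\kappa\in[1/2,1]$ makes the total mass $1$. Each block has a bounded, exponentially decaying density, so it is at most a constant multiple of $F_0$. We can therefore choose the $n_i$ recursively, as large as we wish, so that $n_i\ge e^{n_{i-1}}$ and $H_i\le(\log n_i)F_0$ as measures. Then $F$ has a density and $EX^\alpha<\infty$.

Fix $n=n_i$. Label each draw from $F$ by its component in $\nu_i$, or as *background* if it does not come from $\nu_i$. Call a labelled distribution $G$ on $[0,\infty)$ *admissible* if it satisfies the following conditions.

- (A1) Jumps and fillers exceed their base points by amounts in $[0,n^{0.85}]$, and background values are at most $n^{0.1}$.
- (A2) The conditional mean of the background is within $n^{-0.2}$ of $\mu$.
- (A3) The total jump mass is at most $2t_J/N$, the total filler mass is at most $2n^{-5/4}e^{-\theta h/2}$, and $n\int_{\rm padding}e^{\theta\min(y,n)}dG\le n^{-0.45}$.

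As in Example 1, let $g_j(G)$ be the mass of filler $j$, and let $\beta_j(G)$ be the mass of the jumps of index at most $j$. Put $p_0=n^{-1/4}e^{-\theta n}k^k/k!$, so that $\log(1/p_0)=\Theta(k\log n)$.

**Lemma 3 (Reduction to the design).** *As $i\to\infty$, uniformly over admissible $G$,*

$$\frac{p(G)}{p_0}=(1+o(1))\sum_{j=1}^Jw_j\frac{g_j(G)}{g_j(F)}\Big(\frac{\beta_j(G)}{\beta_j(F)}\Big)^k+o(1).$$

**Proof of Lemma 3.** Condition on the labels of the $n$ draws and apply Hoeffding's inequality. Outside an event of probability $O(e^{-\sqrt n})=o(p_0)$, the background sum is at most $n\mu+n^{0.9}$, and it is also at least $n\mu-n^{0.9}$ if exactly $k+1$ draws are not background. We discard this exceptional event and consider three cases.

*More than $k$ jumps.* This has probability at most $(2t_Jn^{-a})^{k+1}/(k+1)!$. Its ratio to $p_0$ is at most $(2t_J)^{k+1}\sqrt k\,n^{1/4-a/2}$, which tends to zero by (9).

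*At most $k$ jumps, together with a padding draw or at least two fillers.* If $S_n>\gamma$, the values $\min(y,n)$ of the non-background draws sum to at least $n-n^{0.9}$. Let $W_1,W_2,W_3$ be the integrals $n\int e^{\theta\min(y,n)}dG$ over the jumps, the fillers and the padding. By admissibility,

$$W_1\le2kt_J,\qquad W_2\le3n^{-1/4},\qquad W_3\le n^{-0.45}.$$

By Markov's inequality, given counts $m_1,m_2,m_3$ of the three kinds contribute at most $e^{-\theta(n-n^{0.9})}\prod_lW_l^{m_l}/m_l!$. Summing over the counts in this case gives at most

$$Ce^{-\theta n}(2et_J)^k(W_2^2+W_3)\le Ce^{-\theta n}n^{-0.42}=o(p_0).$$

*At most $k$ jumps, at most one filler, and no padding.* Unless there are exactly $k$ jumps and one filler, the non-background sum is at most $n-h/2$, which is too small. Suppose the filler has index $j$. If all the jumps have index at most $j$, the non-background sum is at least $n+d_j/2$. Otherwise it is at most $n-d_j/2+(k+1)n^{0.85}$. Since $d_j\ge n^{0.95}$, the threshold is exceeded exactly in the first situation.

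The non-background mass is $o(1/n)$ and $k^2=o(n)$. This situation therefore has probability

$$(1+o(1))\sum_jng_j(G)\,\big(n\beta_j(G)\big)^k/k!.$$

Finally, $ng_j(F)(n\beta_j(F))^k/k!=w_jp_0$. $\square$

**Lemma 4 (Subexponentiality).** *If the $n_i$ grow sufficiently fast, then $F$ is subexponential.*

**Proof of Lemma 4.** Write $\nu=\nu_i$ and $n=n_i$, and let $\nu'$ consist of the jumps and fillers. By (9), $\int e^{\theta y}d\nu'\le n^{-0.95}$. Hence, for all real $x$,

$$n^{-3/2}e^{-\theta\max(x,h/2)}\le\bar\nu(x)\le n^{-0.9}e^{-\theta x^+}.\tag{10}$$

We show that, as $n\to\infty$ and uniformly in $x\ge0$,

$$\overline{H_i*\nu}(x)\le(1+o(1))\bar\nu(x)+o(1)\bar F_0(x),\qquad\overline{\nu*\nu}(x)\le o(1)\big(\bar\nu(x)+\bar F_0(x)\big).\tag{11}$$

For the first bound, split $\int\bar\nu(x-y)\,dH_i(y)$ at $y=\sqrt n$. Every component of $\nu$ is a shifted exponential of rate at most $n^{-0.8}$. So the range $y\le\sqrt n$ contributes at most $\exp(n^{-0.3})\bar\nu(x)$. By (10), the other range contributes at most $n^{-0.9}\log n$ times

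$$\int_{n^{1/4}}^\infty e^{-\theta(x-s^2)^+-s}\,ds\le4e^{-\theta x-n^{1/4}/4}+3e^{-\sqrt x}.$$

To check this inequality, note that $s\ge\sqrt x$ contributes at most $e^{-\sqrt x}$. Below $\sqrt x$, the function $\theta s^2-s$ is at most $-s/4$ for $s\le3/(4\theta)$, and has slope at least $1/2$ thereafter. Since $e^{-\theta x}\le n^C\bar\nu(x)$ by (10), the first bound in (11) follows.

For the second bound, if $x\le h/2$ then $\overline{\nu*\nu}(x)\le\bar\nu(x)^2=o(\bar\nu(x))$. If $x>h/2$, then (10) gives $\overline{\nu'*\nu}(x)\le n^{-1.85}e^{-\theta x}=o(\bar\nu(x))$. The padding convolved with itself has tail at most $n^{-3}(1+\theta x)e^{-\theta x}$. When $\sqrt x\le2/\theta$ we have $\theta x\le4n$, so this is $o(\bar\nu(x))$. When $\sqrt x>2/\theta$, it is at most $2n^{-3}e^{-\sqrt x}$. This proves (11).

Choose $n_i$ so large that each $o(1)$ in (11) is at most $2^{-i}$. For every $I$,

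$$F*F=H_I*H_I+\sum_{i\ge I}(2H_i*\nu_i+\nu_i*\nu_i).$$

The distribution $F_0$ is subexponential, and this property is preserved under tail equivalence [3]. Since $\bar H_I\sim\kappa\bar F_0$ and $H_I$ has mass at most $1$, we get $\overline{H_I*H_I}(x)\le(2+o(1))\bar H_I(x)$ as $x\to\infty$. Therefore $\limsup_x\overline{F*F}(x)/\bar F(x)\le2+C2^{-I}$. Let $I\to\infty$. The matching lower limit holds for every unbounded distribution on $[0,\infty)$. $\square$

**Proof of Theorem 3.** Let $n=n_i\to\infty$. A draw from $F$ violates (A1) with probability $O(e^{-n^{0.05}}\log n)$. Conditioning on (A1) thus changes $p(F)$ by $o(p_0)$, and the conditioned distribution is admissible. Lemma 3 gives

$$p\sim p_0,\qquad L_n=\Theta(k\log n).$$

Now let $N'$ be $N$ or $\lfloor N/\log n\rfloor$, and consider the labelled empirical distribution $\hat F_{N'}$. With probability tending to one it satisfies (A1), by a union bound, and (A2), by Chebyshev's inequality. Its padding integral in (A3) has mean at most $n^{-1/2}(1+\theta n)$, so that condition also holds with probability tending to one. Each of the $J\le\log n$ fillers has expected count at least $n$. Hence $g_j(\hat F_{N'})/g_j(F)\to1$ in probability, uniformly in $j$.

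Let $\Pi_j'$ count the jumps of index at most $j$ among the $N'$ observations. Outside an event of vanishing probability, and whenever $\Pi_J'\le2E\Pi_J'$, Lemma 3 gives

$$\frac{p(\hat F_{N'})}p=(1+o(1))\sum_{j=1}^Jw_j\Big(\frac{\Pi_j'}{E\Pi_j'}\Big)^k+o(1).\tag{12}$$

(1) Choose $J$ with $\epsilon_J+1/J<\epsilon$, and consider the scales of type $\mathrm I_J$ with $N'=N$. By Poisson approximation and Chebyshev's inequality, with probability at least $1-\epsilon_J-1/J-o(1)$ we have $\Pi_J'\le2J$ and $\Pi_j'\ge j+1$ for some $j$. Then (12) gives $\hat p/p\ge(1+1/J)^k/(2J)$. For this type $L_n=\Theta(k^2)$, which proves (1).

(2) Consider the scales of type II. For either choice of $N'$ we have $E\Pi_J'\ge(\log n)^3/2$. Hence $\Pi_J'/E\Pi_J'=1+O_P((\log n)^{-3/2})$, and (12) holds with probability tending to one.

For $N'=N$, Poisson approximation and (2) show that, with probability tending to one, $\Pi_j'\ge j+1$ for some $j<J$. On this event, for large $n$,

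$$\log(\hat p/p)\ge\frac k{2J}=\Theta\Big(\frac{\log n}{(\log\log n)^{5/4}}\Big).$$

This eventually exceeds $\sqrt{L_n}/\log L_n=\Theta(\log n/(\log\log n)^{3/2})$.

On the same event, $X_{(N)}\ge u:=h-d_{J-1}$. Condition $F$ on (A1) and on $X\le u$. The result is admissible and retains all the fillers and all the jumps of index $J$ that satisfy (A1). By Lemma 3,

$$p(\tilde F_u)/p\ge(1-o(1))\,w_J(1-J/t_J)^k-o(1)\to1.$$

Stochastic monotonicity gives $p(\tilde F_u)\le p(\tilde F_{X_{(N)}})\le p$, which proves the assertion about truncation.

For $N'=\lfloor N/\log n\rfloor$, no jump of index below $J$ is observed, except with probability at most $J/\log n\to0$. Only the term $j=J$ then remains in (12). It tends to $1$ in probability, because $w_J\to1$ and $k\le\log n$. $\square$
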